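# Data-Based Control of Uniformly Stabilizable Linear Networks with an Order-Optimal, Size-Independent Experiment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an experiment must be to control an unknown linear network with locally measured states and positive definite quadratic costs. We assume known bounds on the degree, on the local dynamics, on the number $k$ of signals seen by an agent, and on the best $\mathcal H_\infty$ gain $\gamma$ of a centralized state feedback. One noise-free, randomly excited trajectory of length $k+s+O(\gamma\log(\gamma/\varepsilon))$ then almost surely yields a distributed receding horizon controller that stabilizes the whole network. Its cost is within a factor $1+\varepsilon$ of optimal from every state reachable from rest in $s$ steps. Data length, horizon and communication per agent are independent of the network size, even when the data do not identify the dynamics. For all sufficiently large bounds, the order of this length is optimal, even among centralized adaptive experiments that return a linear time-invariant controller. With a longer experiment, size-independent stabilization also holds under sufficiently small adversarial noise.

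## I. Introduction

In a large network with few actuators, a short experiment leaves most of the state space unexplored. Some agents may record nothing but zeros. Data-based control usually responds by prolonging the experiment until the data describe every trajectory, which can take a time that grows with the network. This paper shows that such a description is unnecessary. The amount of data needed is set by the size of a neighborhood and by how hard the network would be to control if its model were known.

*Literature Review.* The fundamental lemma [2] represents all trajectories of a controllable system through one persistently exciting trajectory. It underlies data-enabled predictive control [3], where the effect of collecting too little data is left open. Allibhoy and Cortés [1] extend this approach to networks through local Hankel matrices. They need either a global excitation condition, with a data length of order $n^2+mn$ for $n$ states and $m$ inputs, or a local one that some networks never satisfy. They list scalability, insufficient excitation, noise and the removal of the terminal constraint as open directions.

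Later network results are scalable under further hypotheses. Amo Alonso, Yang and Matni [4] obtain a size-independent data length assuming local persistency of excitation and exact localizability of disturbances. The analysis in [5] assumes local data of full row rank. The method of [6] needs stabilizable subsystems, known couplings and a small-gain condition. When the model is known, uniform stabilizability and detectability suffice for near-optimal local feedback on graphs of subexponential growth [7].

For unstructured systems, stabilizing all models consistent with the data takes at least $n$ samples [8]. Stabilizability lets one replace $n$ by the dimension of the invariant subspace in which the data evolve [9], [10]. As purely qualitative prior knowledge it allows no more, since the data must still span the entire reachable subspace [11]. Other bounds scale with the number of unstable modes [12], [13]. All these quantities can be proportional to the network size. Our argument is a quantitative counterpart of the observation in [9]–[11] that only the reachable dynamics matter.

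*Statement of Contributions.* We consider networks with bounded degree and local dynamics, at most $k$ signals per agent, and centralized $\mathcal H_\infty$ gain at most $\gamma$.¹ The last assumption is necessary for any controller to have a size-independent cost bound. We assume no controllability, localizability, weak coupling, graph growth bound or rank condition on the data.

Our main result is that, for fixed bounds on the degree and local dynamics, the noise-free experiment length needed for stabilization and $\varepsilon$-optimality on the $s$-step reachable subspace is
$$\Theta\big(k+s+\gamma\log(\gamma/\varepsilon)\big).$$
Theorem V.4 attains this length with a distributed predictive controller without terminal ingredients. Theorem VI.1 gives the lower bound for linear time-invariant (LTI) controllers, once the class bounds exceed absolute constants. It also shows that the restriction to $s$-step reachable states cannot be dropped. Theorem V.7 treats small noise.

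The proof has two main ingredients. One is a local fundamental lemma for rank-deficient data. The other is a spectral gap, which lets an iteration that is stopped early separate the true trajectories from the constraints that missing data falsely impose. Enforcing those constraints exactly can fail to stabilize.

¹ We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms and $\ell_2$ norms of sequences. The symbol $\operatorname{col}$ stacks its arguments, $H^\dagger$ is the pseudoinverse of $H$, and $\log$ is the natural logarithm. A trajectory starts *from rest* if $x(0)=0$.

## II. Preliminaries

Consider $x(t+1)=Ax(t)+Bu(t)$ with cost $\sum_{t\ge0}(|x(t)|^2+|u(t)|^2)$. The $s$-step reachable subspace is
$$\mathcal R_s=\operatorname{im}[B\ \ AB\ \cdots\ A^{s-1}B],\qquad \mathcal R_0=\{0\}.$$
We call $(A,B)$ *$\gamma$-stabilizable* if there is a $K$ such that $A_K=A+BK$ is Schur and
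$$\sup_{|z|\ge1}\|\operatorname{col}(I,K)(zI-A_K)^{-1}\|\le\gamma. \tag{1}$$
Equivalently, under $u=Kx$ the $\ell_2$ gain from an additive state disturbance to $(x,u)$ is at most $\gamma$.

Let $P$ be the stabilizing Riccati solution, $K_*$ the optimal gain, $A_*=A+BK_*$, and $w^*(x)$ the optimal state-input trajectory from $x$. Write $J^*(x)=x^{\mathsf T}Px$ and $V(x)=\sqrt{J^*(x)}=\|w^*(x)\|$. By the standard completion of squares, every square-summable trajectory $w=(x,u)$ satisfies
$$\|w\|^2=J^*(x(0))+\sum_{t\ge0}\nu(t)^{\mathsf T}(I+B^{\mathsf T}PB)\nu(t),\qquad \nu=u-K_*x. \tag{2}$$

**Lemma II.1** *(Quantitative Stabilizability):* If (1) holds, then

1. $1\le\|\operatorname{col}(I,K)\|\le\gamma$, and $\sum_{j\ge h}\|A_K^j\|\le4\gamma^2e^{-h/(2\gamma)}$ for all integers $h\ge0$;
2. $|\operatorname{col}(x,K_*x)|\le V(x)\le\gamma|x|$, and $V(A_*^tx)\le e^{-t/(2\gamma^2)}V(x)$.

Conversely, every stabilizable pair is $2\|P\|^{3/2}$-stabilizable.

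*Proof.* An impulsive disturbance gives $\sum_t|\operatorname{col}(I,K)A_K^tx|^2\le\gamma^2|x|^2$. This bounds both $\|\operatorname{col}(I,K)\|$ and $V$. Let $\rho=1-1/(2\gamma)$. A Neumann series around the points of the unit circle shows that the resolvent of $A_K$ exists and has norm at most $2\gamma$ on $|z|\ge\rho$. Cauchy's formula gives $\|A_K^j\|\le2\gamma\rho^j$, and summing proves the first item.

The rest of the second item follows from $V(A_*x)^2=V(x)^2-|\operatorname{col}(x,K_*x)|^2$. The same identity shows, with $p=\|P\|$, that the gain (1) of $K_*$ is at most $\sum_t\sqrt p\,(1-1/p)^{t/2}\le2p^{3/2}$. ∎

Thus a family of systems has uniformly bounded $\gamma$ exactly when its optimal cost matrices are uniformly bounded.

## III. Problem Formulation

We use the network model of [1]. Each of the $N$ nodes of an undirected graph has a state $x_i\in\mathbb R^{n_i}$, an input $u_i\in\mathbb R^{m_i}$ and a set of neighbors $\mathcal N_i$. Unactuated nodes have $m_i=0$. The dynamics are
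$$x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\mathcal N_i}A_{ij}x_j(t)+B_iu_i(t)=\Theta_iz_i(t). \tag{3}$$
Here $z_i=\operatorname{col}(x_i,x_{\mathcal N_i},u_i)=E_i\operatorname{col}(x,u)\in\mathbb R^{k_i}$ collects the signals seen by agent $i$, and $E_i$ selects coordinates. Positive definite local cost weights can be absorbed by rescaling local coordinates, so we use the cost of Section II.

**Assumption III.1** *(Network Class):* The network belongs to the class $\mathfrak N(k,D,a,\gamma)$, where $a\ge1$. This means that all degrees are at most $D$, that $k_i\le k$ and $\|\Theta_i\|\le a$ for all $i$, and that $(A,B)$ is $\gamma$-stabilizable.

The agents know these four bounds, but not $A$, $B$ or $K$. The gain $K$ may be dense, and $N$ is arbitrary. Since $B$ is block diagonal, $\|B\|\le a$.

For any sequence $w=(x,u)$, define the *windows* $w_i(t)=\operatorname{col}(z_i(t),x_i(t+1))$. One experiment $w^d=(x^d,u^d)$ of $T_d$ steps gives agent $i$ the Hankel matrix
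$$H_i=[w_i^d(0)\ \cdots\ w_i^d(T_d-1)].$$
Without noise, $H_i=\operatorname{col}(I,\Theta_i)Z_i$, where $Z_i=[z^d_i(0)\ \cdots\ z_i^d(T_d-1)]$. We seek the smallest $T_d$ that allows the agents to stabilize the network with nearly optimal cost.

Fix an accuracy $\varepsilon\in(0,1]$ and set
$$b=2a\sqrt{D+2},\quad \beta=b\gamma,\quad \eta=\frac{\varepsilon}{200\beta^8},\quad h=\Big\lceil2\gamma\log\frac{\beta^3}{\eta}\Big\rceil,\quad r=\Big\lceil2\beta\log\frac1\eta\Big\rceil. \tag{4}$$
We have not optimized the numerical constants.

## IV. Data-Based Representation from Short Experiments

We first find which windows a short noise-free experiment reveals. We then show that these windows describe the finite-cost trajectories from rest up to an exponentially small error.

### A. Local Representation of Reachable Windows

**Proposition IV.1** *(Local Fundamental Lemma):* Fix any system (3), any $x^d(0)$ and any $T_d\ge k_i$. For Lebesgue-almost every input $u^d$,
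$$\operatorname{im}Z_i\supseteq E_i(\mathcal R_{T_d-k_i}\times\mathbb R^m).$$

*Proof.* Let $G_0=E_i\operatorname{col}(0,I)$ and $G_j=E_i\operatorname{col}(A^{j-1}B,0)$ for $j\ge1$. Column $t$ of $Z=Z_i$ equals $\sum_{j\le t}G_ju^d(t-j)$ plus a term independent of $u^d$. The minors of $Z$ are polynomials in $u^d$, so $Z$ attains its largest possible rank almost everywhere. Fix such an input.

Let $\xi\neq0$ satisfy $\xi^{\mathsf T}Z=0$. It suffices to show that $\xi^{\mathsf T}G_j=0$ for $j\le T_d-k_i$. Since $\operatorname{rank}Z<k_i$, the last $k_i$ columns are dependent. Hence $Zg=0$ for some $g$ whose last nonzero entry has index $t^*\ge T_d-k_i$.

We use a classical property of matrices of maximal rank (cf. [14]): if $Z'$ is the change of $Z$ caused by any change of input, then $\xi^{\mathsf T}Z'g=0$. To see this, choose $U_1,U_2$ such that $U_1^{\mathsf T}ZU_2$ is the identity of size $\operatorname{rank}Z$. Then
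$$\det\big([U_1\ \xi]^{\mathsf T}(Z+yZ')[U_2\ g]\big)=y\,\xi^{\mathsf T}Z'g+O(y^2),$$
and the left side vanishes for all $y$ by maximality of the rank.

Apply this to an arbitrary change of $u^d(t^*-j)$, where $0\le j\le t^*$. We obtain
$$\sum_{l=0}^{j}g(t^*-j+l)\,\xi^{\mathsf T}G_l=0.$$
The coefficient of $\xi^{\mathsf T}G_j$ is $g(t^*)\ne0$. Induction on $j$ gives $\xi^{\mathsf T}G_j=0$ for all $j\le t^*$. ∎

The global data span at most $T_d$ dimensions, whereas $\dim\mathcal R_{T_d-k}$ can be proportional to $N$. The gain arises because each agent may use its own combination of columns.

### B. Approximate Representation of Network Trajectories

Given symmetric matrices $0\preceq L_i\preceq I$, define the *misfit operator* on square-summable sequences by
$$(\mathcal Mw)_{i,t}=(D+2)^{-1/2}L_i^{1/2}w_i(t).$$
Each coordinate of $w$ lies in at most $D+2$ windows, so $\|\mathcal M\|\le1$. For noise-free data we take
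$$L_i=I-H_iH_i^\dagger, \tag{5}$$
so that $|L_i^{1/2}\xi|$ is the distance from $\xi$ to $\operatorname{im}H_i$.

Let $\mathcal B$ be the closed subspace of square-summable trajectories from rest. The controller relies on two properties:

- **(S)** *Soundness:* $|[-\Theta_i\ \ I]\xi|\le2a|L_i^{1/2}\xi|$ for all $i$ and $\xi$.
- **(C)** *Completeness:* $\|\mathcal Mw\|\le\eta\|w\|$ for all $w\in\mathcal B$.

The next lemma shows that finite cost confines a trajectory, for all time, to the vicinity of the states reachable in few steps. Let $w=(x,u)$ be a square-summable trajectory. Put $\nu=u-Kx$, extended by zero to negative times, and define
$$\bar x(t)=\mathbf 1_{t<h}A_K^tx(0)+\sum_{j=0}^{h-1}A_K^jB\nu(t-1-j),\qquad \bar w_i(t)=\operatorname{col}(I,\Theta_i)E_i\operatorname{col}(\bar x(t),u(t)). \tag{6}$$

**Lemma IV.2** *(Confinement):* Let Assumption III.1 hold. If $x(0)\in\mathcal R_s$, then $\bar x(t)\in\mathcal R_{s+h}$ for all $t$. Moreover,
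$$\|\mathcal Mw\|\le\Big(\sum_{i,t}|L_i^{1/2}\bar w_i(t)|^2\Big)^{1/2}+\frac\eta2\|w\|. \tag{7}$$

*Proof.* The first claim follows from $\operatorname{im}B=\mathcal R_1$ and $A_K\mathcal R_j\subseteq\mathcal R_{j+1}$. Since $x(t+1)=A_Kx(t)+B\nu(t)$, the difference $x-\bar x$ consists of the terms of the solution formula with exponent at least $h$. Lemma II.1 gives $\|\nu\|\le\gamma\|w\|$. By Young's convolution inequality,
$$\|x-\bar x\|\le4\gamma^2e^{-h/(2\gamma)}(1+a\gamma)\|w\|\le\frac{8a\eta}{b^3}\|w\|\le\frac{\eta}{2\sqrt2\,a}\|w\|.$$
Also $\sum_i|w_i(t)-\bar w_i(t)|^2\le2a^2(D+1)|x(t)-\bar x(t)|^2$. The triangle inequality and $L_i\preceq I$ give (7). ∎

**Proposition IV.3** *(Soundness and Completeness):* Let Assumption III.1 hold, let $T_d\ge k+s+h$, and use (5). Then (S) holds. For each $x^d(0)$ and almost every $u^d$, every square-summable trajectory with $x(0)\in\mathcal R_s$ satisfies $\|\mathcal Mw\|\le\eta\|w\|$. In particular, (C) holds.

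*Proof.* Since $[-\Theta_i\ I]H_i=0$, we have $[-\Theta_i\ I]\xi=[-\Theta_i\ I]L_i\xi$. This gives (S). By Proposition IV.1 and Lemma IV.2, every $\bar w_i(t)$ lies in $\operatorname{im}H_i$, so the first term in (7) vanishes. ∎

## V. Distributed Predictive Control with Early Stopping

Let $\mathcal X$ be the Hilbert space of square-summable state-input sequences whose state at time $0$ is zero. Let $\iota x$ be the sequence with state $x$ at time $0$ and all other entries zero. At the current state $x$, the agents reduce the misfit
$$\Phi_x(v)=\|\mathcal M(\iota x+v)\|^2,\qquad v\in\mathcal X,$$
by a fixed number of Chebyshev iterations [15]. Stopping early is a classical way to regularize an ill-posed problem [16]. The control cost does not appear in $\Phi_x$. It enters through the initialization at zero, which steers the iteration toward the plan of least norm.

> **Algorithm 1** (Early-Stopped Data-Based Predictive Control)
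>
> **Input:** the matrices $L_i$ and the constants (4). Set $\sigma=1+1/(2\beta^2)$, $c_0=1$, $c_1=\sigma$ and $c_{j+1}=2\sigma c_j-c_{j-1}$.
>
> At every time step:
> 1. Measure $x$. Set $v^0=0$ and $v^1=-\nabla\Phi_x(0)/\sigma$.
> 2. For $j=1,\dots,r-1$, set
> $$v^{j+1}=\big(2c_j(\sigma v^j-\nabla\Phi_x(v^j))-c_{j-1}v^{j-1}\big)/c_{j+1}.$$
> 3. Apply the time-$0$ input of $v^r$.

Agent $i$ stores its own components of the plan. To evaluate the gradient, it receives its neighbors' planned states, multiplies its windows by $L_i$, and returns to each neighbor the corresponding components. The iterate $v^j$ vanishes after time $j$. The algorithm therefore has horizon $r$ and uses $2r$ exchanges of $O(kr)$ numbers per link at each time step. It defines a linear feedback $u=\hat Kx$, whose cost from $x^0$ we denote by $J(x^0)$.

### A. Accuracy of the Distributed Solver

Let $\mathcal M_0$ be the restriction of $\mathcal M$ to $\mathcal X$, let $\mathcal L=\mathcal M_0^*\mathcal M_0$, and let $\theta=1/(2\beta)$. Denote by $\Pi$ the orthogonal projector of $\mathcal X$ onto $\mathcal B$, and by $S$ the spectral projector of $\mathcal L$ for $[0,\theta^2]$.

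**Lemma V.1** *(Spectral Gap):* Under Assumption III.1, (S) and (C), the spectrum of $\mathcal L$ lies in $[0,4\eta^2]\cup[\theta^2,1]$, and $\|S(I-\Pi)\|\le2\beta\eta$.

*Proof.* For $v=(x,u)\in\mathcal X$, let $e(t)=x(t+1)-Ax(t)-Bu(t)$. By (S), $\|e\|\le b\|\mathcal M_0v\|$. Let $v'$ be the response from rest to the disturbance $e$ under the feedback $K$. Then $v-v'\in\mathcal B$ and $\|v'\|\le\gamma\|e\|$. Hence $\|(I-\Pi)v\|\le\beta\|\mathcal M_0v\|$, and so
$$\|S(I-\Pi)\|=\|(I-\Pi)S\|\le\beta\|\mathcal M_0S\|\le\beta\theta=\tfrac12. \tag{8}$$
Because $S$ commutes with $\mathcal L$, we have $\|\mathcal M_0Sv\|\le\|\mathcal M_0v\|$ for all $v$. Thus (C) gives $\|\mathcal M_0S\Pi\|\le\eta$. From
$$\mathcal M_0S=\mathcal M_0S\Pi+(\mathcal M_0S)\,S(I-\Pi)$$
we get $\|\mathcal M_0S\|\le\eta+\frac12\|\mathcal M_0S\|$, that is, $\|\mathcal M_0S\|\le2\eta$. This locates the spectrum, and substituting it in (8) gives the second claim. ∎

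Let $\mu(x)=\|\mathcal Mw^*(x)\|$ be the misfit of the optimal trajectory, and let $\Delta=\hat K-K_*$.

**Proposition V.2** *(Error of the Computed Input):* Under Assumption III.1, (S) and (C), we have $\|\Delta\|\le5\beta$ and
$$|\Delta x|\le4\beta\big(\eta V(x)+\mu(x)\big)\quad\text{for all }x.$$

*Proof.* We have $\nabla\Phi_x(v)=2(\mathcal Lv+\mathcal M_0^*\mathcal M\iota x)$. The three-term recurrence of the Chebyshev polynomials $\mathsf T_j$ gives
$$v^r=-q(\mathcal L)\mathcal M_0^*\mathcal M\iota x,\qquad\text{where }\ 1-yq(y)=p(y):=\frac{\mathsf T_r(\sigma-2y)}{\mathsf T_r(\sigma)}.$$
Note that $\sigma=1+2\theta^2$ and $\operatorname{arccosh}\sigma=2\operatorname{arcsinh}\theta\ge\theta$. On $[\theta^2,1]$, therefore, $|p|\le2e^{-r\theta}\le2\eta$. All $r$ roots of $p$ exceed $\theta^2$ and $p(0)=1$. On $[0,\theta^2]$, therefore, $0\le p\le1$ and $1-p(y)\le ry/\theta^2$.

From $r\le3\beta\eta^{-1/2}$ we get $2\beta r\eta\le1$. Lemma V.1 now gives
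$$\|q(\mathcal L)\mathcal M_0^*\|=\sup_{y\in\operatorname{spec}\mathcal L}\sqrt y\,|q(y)|\le\max\{2/\theta,\ 2r\eta/\theta^2\}=4\beta.$$
Hence $\|\hat K\|\le4\beta$. Since $\|K_*\|\le\gamma$, the first claim follows.

Write $w^*(x)=\iota x+v^*$. Adding an element of $\mathcal B$ gives another trajectory from $x$, so optimality implies $v^*\perp\mathcal B$. Substituting $\mathcal M\iota x=\mathcal Mw^*(x)-\mathcal M_0v^*$ yields
$$v^r-v^*=-p(\mathcal L)v^*-q(\mathcal L)\mathcal M_0^*\mathcal Mw^*(x).$$
The second term has norm at most $4\beta\mu(x)$. By Lemma V.1, the first has norm at most $\|Sv^*\|+2\eta\|v^*\|\le4\beta\eta V(x)$. Finally, $\Delta x$ is a component of $v^r-v^*$. ∎

### B. Stability and Performance of the Closed Loop

The error $\Delta$ can be large on unexplored states. However, it re-enters the loop only through $B$, and it is small on the responses that the actuators generate.

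**Proposition V.3** *(Closed-Loop Bounds):* Under Assumption III.1, (S) and (C), the matrix $A+B\hat K$ is Schur, and

1. $J(x^0)\le(1+100\beta^4)J^*(x^0)$ for every $x^0$;
2. $J(x^0)\le J^*(x^0)+\varepsilon\Gamma^2$ whenever $V(x^0)\le\Gamma$ and $\mu(x^0)\le\eta\Gamma$;
3. $J(x^0)\le(1+\varepsilon)J^*(x^0)+\varepsilon J_0$ whenever some trajectory from rest reaches $x^0$ after accumulating cost $J_0$.

*Proof.* Suppose that $V(x)\le\Gamma$ and $\mu(x)\le\eta\Gamma$. The trajectory $w^*(A_*^tx)$ is a tail of $w^*(x)$, so both bounds also hold at $A_*^tx$. Proposition V.2 and Lemma II.1 give
$$|\Delta A_*^tx|\le\min\{8\beta\eta,\ 5\beta e^{-t/(2\gamma^2)}\}\,\Gamma\le7\beta\sqrt\eta\,e^{-t/(4\gamma^2)}\,\Gamma. \tag{9}$$
We will use $\sum_te^{-t/(4\gamma^2)}\le1+4\gamma^2\le\beta^2$ and $\|I+B^{\mathsf T}PB\|\le1+a^2\gamma^2\le\beta^2$.

If $x$ is reached from rest at cost $J_0$, append $w^*(x)$ to that maneuver. The result lies in $\mathcal B$, so (C) shows that $\Gamma^2=J_0+J^*(x)$ is admissible in (9). For $x=B\xi$, reached in one step at cost $|\xi|^2$, we may thus take $\Gamma=\beta|\xi|$. It follows that
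$$\sum_{t\ge0}\|\Delta A_*^tB\|\le7\beta^4\sqrt\eta<\tfrac12. \tag{10}$$

In closed loop, $x(t+1)=A_*x(t)+B\nu(t)$ with $\nu=\Delta x$. Setting $f(t)=\Delta A_*^tx^0$, we have
$$\nu(t)=f(t)+\sum_{j<t}\Delta A_*^{t-1-j}B\nu(j).$$
Young's inequality on finite intervals and (10) give $\|\nu\|\le2\|f\|<\infty$. Since $A_*$ is Schur, $x$ is square-summable for every $x^0$. Hence $A+B\hat K$ is Schur. By (2),
$$J(x^0)-J^*(x^0)\le4\beta^2\|f\|^2.$$
The bound $\|f\|\le5\beta V(x^0)$ proves item 1. Under the hypotheses of item 2, (9) gives $\|f\|\le7\beta^3\sqrt\eta\,\Gamma$, so the excess cost is at most $196\beta^8\eta\Gamma^2\le\varepsilon\Gamma^2$. Item 3 is the case $\Gamma^2=J_0+J^*(x^0)$. ∎

**Theorem V.4** *(Control from a Size-Independent Experiment):* Let Assumption III.1 hold and let $s\ge0$ be an integer. Consider a noise-free experiment of length
$$T_d\ \ge\ k+s+\big\lceil2\gamma\log(200\beta^{11}/\varepsilon)\big\rceil .$$
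Its initial state is arbitrary, and its input sequence is drawn from a density independently of that state. With probability one, Algorithm 1 with the matrices (5) is globally exponentially stabilizing, and
$$J(x^0)\le(1+100\beta^4)J^*(x^0)\ \text{ for all }x^0,\qquad J(x^0)\le(1+\varepsilon)J^*(x^0)\ \text{ for all }x^0\in\mathcal R_s.$$

*Proof.* By Proposition IV.3, almost surely (S) and (C) hold and $\mu(x^0)\le\eta V(x^0)$ on $\mathcal R_s$. Apply Proposition V.3 with $\Gamma=V(x^0)$. ∎

**Remark V.5** *(Scalability):* The agents can draw their inputs independently and need not check any excitation condition. The decay rate is also uniform in $N$. Indeed, using $J$ as a Lyapunov function gives $|x(t)|^2\le C(1-1/C)^t|x^0|^2$ with $C=(1+100\beta^4)\gamma^2$. If every $Z_i$ happens to have full row rank, as under the conditions of [1], then $\mu\equiv0$ and the factor $1+\varepsilon$ holds for all $x^0$. □

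**Remark V.6** *(Failure of Exact Data Constraints):* Consider a path whose first node has state $(\xi,x_1)$ and whose other nodes are scalar:
$$\xi(t+1)=2\xi(t)+u(t),\qquad x_1(t+1)=u(t),\qquad x_{j+1}(t+1)=\tfrac12x_j(t).$$
This network is controllable, and the feedback $u=-2\xi$ shows that it lies in $\mathfrak N(4,2,3,5)$ for every $N$. An experiment from rest with $T_d<N$ records $x_N^d\equiv0$. Identification from rest therefore takes at least $N$ steps.

With such short data, every plan whose windows lie in the images of the $H_i$ is a true trajectory with $x_N\equiv0$. Start from $\xi=1$ and $x_1=\dots=x_N=0$. Since $x_N(t+N)=2^{1-N}u(t)$, a horizon of at least $N$ forces $u(0)=0$, and the unstable mode is never controlled. The terminal constraint of [1] forces all planned inputs to vanish, so that problem is infeasible for every horizon. Algorithm 1 stabilizes all these networks with the same $T_d$ and $r$. □

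### C. Noisy Data

We now show that size independence does not rely on exact rank decisions. Suppose that during the experiment a disturbance is added to each state update and an error is added to each measured state. Assume that these terms, and the initial state, have norm at most $\omega$ at every node and time. Build $H_i$ from the measured data and replace (5) by
$$L_i=(I+H_iH_i^{\mathsf T}/\lambda)^{-1},\qquad\lambda=5(D+2)T_d\,\omega^2. \tag{11}$$
This is the usual quadratic regularization (cf. [17]), since
$$\xi^{\mathsf T}L_i\xi=\min_g\big(|\xi-H_ig|^2+\lambda|g|^2\big). \tag{12}$$
Let $W=(D+1)^{2h}$, which bounds the number of nodes in a ball of radius $2h$.

**Theorem V.7** *(Size-Independent Noise Tolerance):* Under Assumption III.1 there is $\omega_*>0$, depending only on $k,D,a,\gamma,\varepsilon$, such that for $0<\omega\le\omega_*$ the conclusions of Proposition V.3 hold for Algorithm 1 with (11)

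1. for every noise realization, using a fixed input of length $T_d=(h+1)kW$ that has entries in $[0,1]$ and does not depend on $(A,B)$;
2. with probability at least $1-\delta$, using i.i.d. standard Gaussian inputs that are independent of the noise and the initial state, provided that $T_d\ge h+\max\{h,4k,\log_2(2N/\delta)\}$.

*Proof.* We verify (S) and (C).

*Soundness.* Each column of $[-\Theta_i\ I]H_i$ has norm at most $3a\omega\sqrt{D+2}$, so this matrix has norm at most $a\sqrt{2\lambda}$. For every $g$, then, $|[-\Theta_i\ I]\xi|\le\sqrt2a(|\xi-H_ig|+\sqrt\lambda|g|)$. By (12), (S) holds.

*A criterion for completeness.* Let $G_{ijl}$ be the window $w_i(j)$ of the noise-free response from rest to a unit impulse in the scalar input channel $l$ at time $0$. It vanishes unless the node of $l$ is within distance $j$ of $i$. We claim that (C) follows from
$$|L_i^{1/2}G_{ijl}|\le\zeta:=\frac{\eta}{2\beta^2(h+1)kW}\qquad\text{for all }i,\ l\text{ and }j\le h. \tag{13}$$
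For $w\in\mathcal B$, the state $\bar x(t)$ in (6) is reached from rest by applying the feedback $K$ plus the inputs $\nu(t-h),\dots,\nu(t-1)$. Let $U(t)$ collect the $h$ total inputs of this maneuver and $u(t)$. By (1),
$$\sum_t|U(t)|^2\le h(1+a\gamma)^2\|\nu\|^2+\|u\|^2\le h\beta^4\|w\|^2.$$
The window $\bar w_i(t)$ is a combination of at most $(h+1)kW$ nonzero vectors $G_{ijl}$, with entries of $U(t)$ as coefficients. Each entry is used by at most $W$ agents. By Cauchy–Schwarz, the first term of (7) is at most $\eta\|w\|/2$, which proves the claim.

We also need a growth bound. If all node states, inputs and disturbances at one time have norm at most $y$, then all node states at the next time have norm at most $by$. In particular, $|G_{ijl}|\le b^{j+2}$.

*Item 1.* We use geometrically growing impulses, as in [18]. Greedily color the input channels with $\chi=kW$ colors, so that channels of equal color are more than $2h$ apart. Set
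$$\Lambda=\zeta^{-1}\big(b^{4h+6}+5(D+2)T_d\big)^{1/2},\qquad\alpha_p=\Lambda^{p-\chi},$$
and require $\omega_*\le\alpha_0$. In phase $p=1,\dots,\chi$, apply $\alpha_p$ to all channels of color $p$ for one step, followed by $h$ steps of zero input.

By induction, the node states at the start of phase $p$ have norm at most $b^{h+1}\alpha_{p-1}\le\alpha_p$. At most one channel $l$ of color $p$ lies within distance $h$ of $i$. For this channel, the column of $H_i$ at step $j$ of the phase differs from $\alpha_pG_{ijl}$ by at most $b^{2h+3}\alpha_{p-1}$. Let $g$ in (12) select that column with weight $1/\alpha_p$. This gives (13).

*Item 2.* Require $\omega_*\le1$, and condition on the noise and the initial state. Fix $i$ and put $M=T_d-h$, so that $T_d\le2M$. Let $\mathcal S$ be the set of unit vectors $\xi$ with $|\xi^{\mathsf T}G_{ijl}|\ge\zeta$ for some $l$ and some $j\le h$. Fix such $\xi$ and $l$. Write $y_j=\xi^{\mathsf T}G_{ijl}$, with $y_j=0$ for $j<0$. Define downward from $\tau_h=\zeta$ the constants
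$$\rho_j=\tau_j/(8b^{j+3}),\qquad\tau_{j-1}=\tau_j\rho_j^{\,j}/(4h).$$

Let $j\le h$ be the first index with $|y_j|\ge\tau_j$. In the sum $\sum_{j'\ne j}|y_{j'}|\rho_j^{\,j'-j}$, the terms with $j'<j$ and those with $j'>j$ each contribute at most $\tau_j/4$. Conjugation by $\operatorname{diag}(\rho_j^{\,p})$ thus turns the Toeplitz matrix $(y_{j+p-p'})_{0\le p,p'<M}$ into $y_jI$ plus a matrix of norm at most $\tau_j/2$. Its determinant has modulus at least $(\tau_0/2)^M$.

Conditionally on the other inputs, this matrix maps the first $M$ values of channel $l$ to the entries $j,\dots,j+M-1$ of $H_i^{\mathsf T}\xi$, up to a translation. The vector $Y$ of these entries therefore has density at most $(2/\tau_0)^M(2\pi)^{-M/2}$. For $\kappa\in(0,1]$,
$$\Pr\big(|H_i^{\mathsf T}\xi|\le2\kappa\sqrt M\big)\le e^M\,\mathbb E\,e^{-|Y|^2/(4\kappa^2)}\le(8\kappa/\tau_0)^M. \tag{14}$$

The growth bound, applied in mean square, gives $\mathbb E\|H_i\|\le\Lambda_1^M$ for some $\Lambda_1\ge1$ depending only on $b$ and $k$. So $\|H_i\|\le(2\Lambda_1)^M$ except with probability $2^{-M}$. Since $H_i$ has at most $2k$ rows, $\mathcal S$ contains a net of mesh $\kappa(2\Lambda_1)^{-M}$ with at most $(3(2\Lambda_1)^M/\kappa)^{2k}$ points. Because $M\ge4k$, the union of the events (14) over this net has probability at most
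$$\big(14(2\Lambda_1)^{2k}\sqrt\kappa/\tau_0\big)^M.$$
Choose $\kappa$ so that this equals $2^{-M}$.

With probability at least $1-2N2^{-M}\ge1-\delta$, every agent then has $|H_i^{\mathsf T}\xi|\ge\kappa\sqrt M$ on its set $\mathcal S$. On that set,
$$\xi^{\mathsf T}L_i^{-1}\xi\ge\frac{\kappa^2}{10(D+2)\omega^2}\ge\frac{b^{2h+4}}{\zeta^2}$$
if $\omega_*$ is small enough. Hence $|\xi^{\mathsf T}G_{ijl}|^2\le\zeta^2\,\xi^{\mathsf T}L_i^{-1}\xi$ for $j\le h$. The same inequality holds for unit vectors outside $\mathcal S$, since $L_i^{-1}\succeq I$. By duality, this is (13). ∎

The tolerance $\omega_*$ given by this proof is extremely small. We claim only that it does not depend on the size of the network or on any measure of controllability.

## VI. Lower Bounds on the Experiment Length

A *scheme* knows the graph, the dimensions and the class bounds. It runs a noise-free experiment of $T_d$ steps from rest and then returns a controller. It may be centralized and randomized, and it may choose each input after seeing the entire past.

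**Theorem VI.1** *(Optimality of the Experiment Length):* There is an absolute constant $C$ such that the following holds for $k\ge4$, $D\ge2$, $a\ge C$, $\gamma\ge C$, $s\ge1$ and $\varepsilon\in(0,1]$.

1. Suppose that, for every network in $\mathfrak N(k,D,a,\gamma)$, a scheme returns with probability at least $4/5$ a stabilizing finite-dimensional LTI controller. Then $T_d\ge(k+\gamma\log\gamma)/C$.
2. Suppose that, for every network in the class, a scheme returns with probability at least $4/5$ a causal controller with cost at most $(1+\varepsilon)J^*$ on $\mathcal R_s$. The controller may be nonlinear and adaptive. Then $T_d\ge(s+\gamma\log(\gamma/\varepsilon))/C$.

For fixed $a$ and $D$, these bounds together match Theorem V.4 up to a constant factor. The proof uses an omitted-values argument from the theory of simultaneous stabilization [19].

**Lemma VI.2** *(Three-System Obstruction):* There is an absolute constant $G\ge1$ with the following property. Let $F$ be a square matrix and $f,g$ vectors. If the first nonzero term of $(f^{\mathsf T}F^jg)_{j\ge0}$ has modulus at least $G$, then $F$, $F+gf^{\mathsf T}$ and $F-gf^{\mathsf T}$ are not all Schur.

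*Proof.* By uniformization [20], there is a holomorphic covering map $\phi$ from the unit disc onto $\mathbb C\setminus\{\pm1\}$ with $\phi(0)=0$. Let $G=1+|\phi'(0)|$. If all three matrices are Schur, then $\psi(z)=zf^{\mathsf T}(I-zF)^{-1}g$ is holomorphic on the disc. It omits $\pm1$, because
$$\det\big(I-z(F\pm gf^{\mathsf T})\big)=\det(I-zF)\,(1\mp\psi(z)).$$
Hence $\psi=\phi\circ\psi_1$ for a holomorphic self-map $\psi_1$ of the disc that fixes $0$. The Taylor coefficients of $\psi_1$ have modulus at most $1$. So the leading coefficient of $\psi$ has modulus at most $|\phi'(0)|<G$, a contradiction. ∎

*Proof of Theorem VI.1.* We use one family of networks for the dependence on $\gamma$, $\varepsilon$ and $s$, and another for the dependence on $k$.

*A ring with one hidden edge.* Let $\tau=\gamma/10\ge4$, choose the integer $p$ with $4^p\le\tau<4^{p+1}$, and let $N=T_d+2p+1$. For $c\in\{-1,0,1\}$, consider the ring of scalar nodes
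$$x_1(t+1)=c\,x_N(t)+u(t),\qquad x_{j+1}(t+1)=g_jx_j(t)\quad(1\le j<N).$$
The first $p$ and the last $p$ gains $g_j$ equal $2$, and the $T_d$ gains between them equal $1-1/\tau$. Put $\pi_j=g_1\cdots g_{j-1}$. Then
$$\pi_N\ge(\tau/4)\,e^{-2T_d/\tau}. \tag{15}$$

These rings belong to the class. Under $u=-cx_N$, the resolvent on $|z|\ge1$ is dominated entrywise by the lower triangular matrix $(\pi_i/\pi_j)_{i\ge j}$. Split the indices into the first $p$, the next $T_d+1$ and the last $p$. The diagonal blocks have norms at most $\sqrt\tau$, $\tau$ and $\sqrt\tau$. The three blocks below the diagonal have rank one, and summing geometric series bounds each norm by $4\tau/3$. The whole matrix has norm at most $6\tau$, so the gain (1) is at most $6\sqrt2\,\tau<\gamma$.

From rest, $x_N(t)=0$ for $t<N$. Thus, once the random choices of the scheme are fixed, it returns the same controller for all three values of $c$.

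*Stabilization.* With any LTI controller, the closed-loop matrix has the form $F+c\,gf^{\mathsf T}$, where $g$ and $f$ are the coordinate vectors of $x_1$ and $x_N$. The first nonzero term of $(f^{\mathsf T}F^jg)$ is $\pi_N$, at $j=N-1$. If $\pi_N\ge G$, Lemma VI.2 shows that the scheme fails with probability at least $1/3$ for some $c$. By (15), the hypothesis of item 1 forces
$$T_d>\frac\tau2\log\frac{\tau}{4G}. \tag{16}$$

*Near-optimality.* Let $\bar\pi=\sum_j\pi_j^2\ge5$. Each value $x_1(t)$ travels along the ring and contributes $\bar\pi\,x_1(t)^2$ to the cost. Start from the first coordinate vector, which lies in $\mathcal R_1$. The states up to time $N-1$ do not depend on $c$, so neither does $u(N-1)$. For one of $c=\pm1$, therefore, $|x_1(N)|\ge\pi_N$ and the cost is at least $\bar\pi(1+\pi_N^2)$.

The feedback $u=-cx_N$ costs only $\bar\pi+\pi_N^2$. If $\pi_N^2\ge4\varepsilon$, the ratio is at least $(1+4\varepsilon)/(1+4\varepsilon/5)>1+\varepsilon$. The scheme then fails with probability at least $1/2$ for some $c$. So the hypothesis of item 2 forces
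$$T_d>\frac\tau2\log\frac{\tau}{8\sqrt\varepsilon}. \tag{17}$$

If $N\le s$, the last coordinate vector also lies in $\mathcal R_s$. From there, one of $c=\pm1$ gives $|x_1(1)|\ge1$ and a cost of at least $6$, whereas $J^*\le2$. Hence $N>s$, that is, $T_d\ge s-2p$. For large $\gamma$, (17) gives $T_d\ge2p$, so $T_d\ge s/2$. Together with (17), this proves item 2.

*Dependence on $k$.* Let $n_0=\lfloor k/2\rfloor$ and suppose $T_d\le n_0$. Take $N$ isolated nodes with dynamics $x_i(t+1)=A_ix_i(t)+u_i(t)$ in $\mathbb R^{n_0}$. Draw the $A_i$ independently and uniformly from the ball $\|A_i\|\le2G$. The feedback $u_i=-A_ix_i$ shows that these networks are in the class when $a,\gamma\ge2G+1$.

Fix the random choices of the scheme. Since $x_i^d(0)=0$, we can choose, as a measurable function of the data, a unit vector $q_i$ orthogonal to $x^d_i(0),\dots,x_i^d(T_d-1)$. Write $A_i=A_i'+y_iq_iq_i^{\mathsf T}$ with $y_i=q_i^{\mathsf T}A_iq_i$.

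Given the data and all $A_i'$, the $y_i$ are independent and uniform on the intervals $\{y:\|A_i'+yq_iq_i^{\mathsf T}\|\le2G\}$. To see this, suppose first that the $A_i$ have independent standard Gaussian entries. The experiment makes adaptive linear measurements of them, all orthogonal to the directions $q_iq_i^{\mathsf T}$. The $y_i$ are then conditionally independent standard Gaussians. Passing to the uniform prior multiplies their conditional density by a constant times $\prod_ie^{y_i^2/2}\mathbf 1_{\|A_i\|\le2G}$, which gives the claim.

For large $N$, with probability greater than $4/5$ some node has $\|A_i\|\le G/4$, and hence $\|A_i'\|\le G/2$. Take the first node with $\|A_i'\|\le G/2$, and condition also on the other $y_j$. The interval of $y_i$ contains $[-3G/2,3G/2]$ and lies in $[-2G,2G]$. Apply Lemma VI.2 with $f=q_i$ and $g=Gq_i$, padded with zeros. For each $y\in[-G/2,G/2]$, one of $y-G$, $y$, $y+G$ gives a closed loop that is not Schur.

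The conditional failure probability is therefore at least $1/4$, and the overall failure probability exceeds $1/5$. So the hypothesis of item 1 forces $T_d>\lfloor k/2\rfloor$. Together with (16), this proves item 1. ∎

## VII. Conclusions and Future Work

For linear networks with bounded local structure and measured states, a bound on the centralized $\mathcal H_\infty$ gain is enough for distributed data-based control with size-independent resources per agent. In the noise-free case we determined the required experiment length up to a constant factor. The controller does not need the network to be identifiable from the data.

The guarantees rely on the prior bound $\gamma$, which short data cannot in general certify. The experiment also runs in open loop, so the state may grow exponentially during it. Open questions include the best noise tolerance, the leading constant in the experiment length, couplings through unmeasured states, and state and input constraints.
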